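# A SHORT PROOF OF LOCAL LINEAR CONVERGENCE OF THE EM ALGORITHM FOR MIXTURES FROM EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent, unlabeled observations on a finite mixture of densities from exponential families, and suppose that the true mixing proportions are positive and the Fisher information at the true parameter is positive definite. Redner and Walker showed that, with probability 1, for all large samples the likelihood equations have a unique strongly consistent solution, to which the EM algorithm converges linearly from nearby starting points. We give a short, self-contained proof. One application of Jensen's inequality bounds the derivative of the E-step, throughout a ball, by a single integrable matrix. The ordinary strong law of large numbers then shows that the EM map is a contraction, and existence, local uniqueness, consistency and linear convergence follow together. No prior consistency theorem, third-derivative condition or uniform law of large numbers is used.

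**Key words.** mixture densities, EM algorithm, exponential families, missing information, contraction mapping

## 1. Introduction

We consider mixture densities

$$p(x\mid\Phi)=\sum_{i=1}^m\alpha_i\,p_i(x\mid\phi_i),\qquad x\in R^n, \tag{1.1}$$

whose components, relative to a measure $\mu$, have the form

$$p_i(x\mid\phi_i)=a_i(\theta_i)^{-1}b_i(x)\,e^{\theta_i^Tt_i(x)},\qquad a_i(\theta_i)=\int b_i\,e^{\theta_i^Tt_i}\,d\mu<\infty. \tag{1.2}$$

Different components may come from different families. The standing assumptions are those of Redner and Walker [12, §5]. Each $\theta_i$ ranges over an open convex subset of $R^{n_i}$, and the coordinates of $t_i$ and the constant 1 are linearly independent relative to $b_i\,d\mu$. The parameter $\phi_i$ is the mean of $t_i$ under $p_i$. The map $\theta_i\mapsto\phi_i$ is then a $C^1$ diffeomorphism onto an open set $\Omega_i$ [4, p. 121].

Only parameters with positive proportions will be needed. We eliminate $\alpha_m=1-\sum_{i<m}\alpha_i$ and let

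$$\Phi=(\alpha_1,\dots,\alpha_{m-1},\phi_1,\dots,\phi_m)$$

range over the open set $\Omega\subseteq R^d$, $d=m-1+\sum n_i$, on which $\alpha_i>0$ and $\phi_i\in\Omega_i$ for $i=1,\dots,m$.

Let $x_1,x_2,\dots$ be independent with density $p(x\mid\Phi^*)$, where $\Phi^*\in\Omega$. The log-likelihood is $L(\Phi)=\sum_{k=1}^N\log p(x_k\mid\Phi)$, and the *likelihood equations* are $\nabla L(\Phi)=0$. The *Fisher information* $I(\Phi^*)$ is the second-moment matrix of the score $\nabla_\Phi\log p(x_1\mid\Phi^*)$. With the posterior weights $w_i(x\mid\Phi)=\alpha_ip_i(x\mid\phi_i)/p(x\mid\Phi)$, the *EM iteration* $\Phi^+=G_N(\Phi)$ is

$$\alpha_i^+=\frac1N\sum_{k=1}^Nw_i(x_k\mid\Phi),\qquad \alpha_i^+\phi_i^+=\frac1N\sum_{k=1}^Nw_i(x_k\mid\Phi)\,t_i(x_k). \tag{1.3}$$

Our subject is the principal convergence result of Redner and Walker [12, Thm. 5.2]. It states that if $I(\Phi^*)$ is positive definite, then with probability 1 the following holds for all large $N$. The unique strongly consistent solution $\Phi^N$ of the likelihood equations is well defined, and there are a norm and a constant $\lambda<1$ for which

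$$\|\Phi^{(j+1)}-\Phi^N\|\le\lambda\,\|\Phi^{(j)}-\Phi^N\|,\qquad j=0,1,2,\dots, \tag{1.4}$$

along every EM sequence starting sufficiently near $\Phi^N$.

Theorem 4.2 below contains this statement, under the same hypotheses. Its norm, its rate and its ball of starting points are all independent of the sample. After reviewing earlier arguments in §2, we derive the needed identities in §3 and prove the theorem in §4.

## 2. A review of the literature

**2.1. Linearization at a solution.** The proof in [12] extends that of Peters and Walker [11] for normal mixtures. It has four stages:

1. Obtain $\Phi^N$ from a general consistency theorem, which requires integrable bounds on derivatives through third order.
2. Calculate $G_N'(\Phi^N)$ block by block.
3. Find the limit of this matrix. Since $\Phi^N$ depends on the sample, this calls for a locally uniform strong law.
4. Bound the limit by Schwarz's inequality in a suitable inner product.

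There is a well-known shortcut through the second and fourth stages. The derivative of the EM map at a fixed point is the ratio of missing to complete information. This comes from the work of Orchard and Woodbury [9], Sundberg [13], [14], and Dempster, Laird and Rubin [5]. Sundberg's consistency and local convergence results for incomplete data from exponential families are the closest antecedents of the theorem. According to [12], the convergence proofs are in his thesis, which we have not seen.

This shortcut gives the simplest earlier proof known to us, but it leaves the first and third stages in place. The first can be handled by the inverse function argument of Foutz [6], which itself assumes locally uniform convergence of the Hessian. The recent local rate results of Mallik [8, Thm. 6.14] and Wang [15, §8] start from a fixed point assumed to be nondegenerate.

**2.2. Estimates on a neighborhood.** Balakrishnan, Wainwright and Yu [3] combine contraction of the population EM map with bounds on its deviation from the sample map. They obtain convergence into a small ball about the true parameter. Andrade, Figueiredo and Xavier [1] find an invariant ball for a variant of EM in a particular regression mixture, using uniform convergence of the map and of a derivative matrix. Kunstner, Kumar and Schmidt [7] study a fixed sample, interpreting EM as mirror descent between natural and mean parameters.

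**2.3. The present argument.** The identities of §3 are classical [5], [9], [13], and working on a fixed ball has precedent in [1], [3]. Comparing nearby Hessians through an exponential factor is familiar from Bach [2] and Ostrovskii and Bach [10]. Centering before applying Jensen's inequality is also a standard way to estimate a cumulant generating function.

Our contribution is to apply this last device conditionally on the observation, in Lemma 4.1. The resulting bound is uniform on a ball, is integrable without further hypotheses, and has mean tending to the missing information as the ball shrinks. It makes the first and third stages unnecessary: no derivative of the sample map has to be shown to converge, and the iteration itself constructs $\Phi^N$.

## 3. Maximum likelihood and the EM algorithm

A labeled observation $y=(x,i)$ has density $f(y\mid\Phi)=\alpha_ip_i(x\mid\phi_i)$. We write $E_\Phi$ for expectation under this density, and $E$ and $\operatorname{Cov}$ for expectation and covariance at $\Phi^*$. A conditional expectation $E_\Phi(\,\cdot\mid x)$ is a finite sum with weights $w_i(x\mid\Phi)$. We discard the set on which $p(x\mid\Phi)=0$, which does not depend on $\Phi\in\Omega$ and has probability zero. The Euclidean norm is $|\cdot|$, the identity matrix is $I_d$, and $\preceq$ is the positive semidefinite order.

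Using Kronecker's delta, and setting $\ell_i=\log(\alpha_i/a_i(\theta_i))$, define the $d$-vectors

$$Z(x,i)=\big(\delta_{i1},\dots,\delta_{i,m-1},\ \delta_{i1}t_1(x),\dots,\delta_{im}t_m(x)\big),$$

$$\eta_0(\Phi)=(\ell_1-\ell_m,\dots,\ell_{m-1}-\ell_m,\ \theta_1,\dots,\theta_m).$$

Then $f(y\mid\Phi)=b_i(x)\exp(\eta_0^TZ+\ell_m)$. In terms of the $C^1$ map $\eta(\Phi)=\eta_0(\Phi)-\eta_0(\Phi^*)$, it follows that

$$f(y\mid\Phi)=f(y\mid\Phi^*)\,e^{\eta(\Phi)^TZ-A(\eta(\Phi))},\qquad A(h)=\log Ee^{h^TZ}. \tag{3.1}$$

Since each $a_i$ is finite near $\theta_i^*$, the function $A$ is finite near 0. As with any moment generating function finite near the origin, we may differentiate under the expectation there, and $Ee^{\varepsilon|Z|}<\infty$ for small $\varepsilon>0$. Thus $\nabla^2A(0)=\operatorname{Cov}Z$, and the mean $M(\Phi)=E_\Phi Z$ satisfies

$$M(\Phi)=\nabla A(\eta(\Phi))\quad\text{for $\Phi$ near $\Phi^*$}. \tag{3.2}$$

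Explicitly, $M(\Phi)=(\alpha_1,\dots,\alpha_{m-1},\alpha_1\phi_1,\dots,\alpha_m\phi_m)$. So $M$ is one-to-one, its range is open, and its inverse is smooth.

Now put

$$K_x(h)=\log E(e^{h^TZ}\mid x),\qquad F_N(h)=\frac1N\sum_{k=1}^N\nabla K_{x_k}(h).$$

The gradient and Hessian of $K_x$ at $h$ are the mean and covariance of $Z(x,i)$ under weights proportional to $w_i(x\mid\Phi^*)e^{h^TZ(x,i)}$. By (3.1), $\nabla K_x(\eta(\Phi))=E_\Phi(Z\mid x)$. Hence (1.3) reads $M(\Phi^+)=F_N(\eta(\Phi))$. That is,

$$G_N=M^{-1}\circ F_N\circ\eta \tag{3.3}$$

wherever $F_N\circ\eta$ takes its value in $M(\Omega)$.

Summing (3.1) over the label gives

$$\log p(x\mid\Phi)=\log p(x\mid\Phi^*)+K_x(\eta(\Phi))-A(\eta(\Phi)). \tag{3.4}$$

Therefore, for $\Phi$ near $\Phi^*$,

$$\frac1N\nabla L(\Phi)=\eta'(\Phi)^T\big[F_N(\eta(\Phi))-M(\Phi)\big]. \tag{3.5}$$

Finally, split $Z$ into an observed and a missing part,

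$$S=E(Z\mid x),\qquad U=Z-S,\qquad \operatorname{Cov}Z=\operatorname{Cov}S+E\,UU^T,$$

and set $J=\eta'(\Phi^*)$. By (3.4) and (3.1), the scores at $\Phi^*$ of an unlabeled and a labeled observation are $J^T(S-EZ)$ and $J^T(Z-EZ)$. Their information matrices are, respectively,

$$I(\Phi^*)=J^T(\operatorname{Cov}S)J,\qquad I_c=J^T(\operatorname{Cov}Z)J. \tag{3.6}$$

Assume from now on that $I(\Phi^*)$ is positive definite. Then the square matrix $J$ is nonsingular, and $\operatorname{Cov}S$ and $C=\operatorname{Cov}Z$ are positive definite. Replace $Z$ by $C^{-1/2}(Z-EZ)$ and $\eta$ by $C^{1/2}\eta$, and redefine the other quantities accordingly. This preserves (3.1)–(3.6), since $\eta^TZ$ changes only by a term independent of $y$, while $M$ and $F_N\circ\eta$ undergo the same affine change. We now have

$$EZ=0,\qquad \operatorname{Cov}Z=I_d,\qquad \eta(\Phi^*)=M(\Phi^*)=0,\qquad \eta'(\Phi^*)=M'(\Phi^*)=J, \tag{3.7}$$

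the last equality coming from (3.2). Define

$$\|v\|=(v^TI_cv)^{1/2}=|Jv|,\qquad \rho=1-\min_{v\ne0}\frac{v^TI(\Phi^*)v}{v^TI_cv}. \tag{3.8}$$

By (3.6), $\rho$ is the largest eigenvalue of $I_d-\operatorname{Cov}S=E\,UU^T$. In particular, $0\le\rho<1$.

## 4. Local convergence of the EM algorithm

By (3.7), the two outer maps in (3.3) are isometries to first order, and neither depends on the sample. The middle map is controlled by the following estimate.

**LEMMA 4.1.** *For $r>0$, let $W_r(x)=E(UU^Te^{r|U|}\mid x)$. Then*

$$0\preceq\nabla^2K_x(h)\preceq W_r(x)\qquad\text{whenever } |h|\le r. \tag{4.1}$$

*Moreover, $W_r$ is integrable for small $r$, and $EW_r\to E\,UU^T$ as $r\to0$.*

*Proof.* The Hessian is a covariance matrix, which gives the lower bound. Write $K_x(h)=h^TS+\log g(h)$, where $g(h)=E(e^{h^TU}\mid x)$. Since $E(U\mid x)=0$, Jensen's inequality gives $g\ge1$. Hence

$$\nabla^2K_x=\frac{\nabla^2g}{g}-\frac{\nabla g\,\nabla g^T}{g^2}\preceq\nabla^2g=E(UU^Te^{h^TU}\mid x)\preceq W_r(x).$$

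Next, by Jensen's inequality again,

$$e^{\varepsilon|U|}\le e^{2\varepsilon|Z|}+e^{2\varepsilon|S|}\le e^{2\varepsilon|Z|}+E(e^{2\varepsilon|Z|}\mid x),$$

which is integrable for small $\varepsilon>0$. So $|U|^2e^{\varepsilon|U|/2}$ is integrable, and the remaining assertions follow by dominated convergence. ∎

**THEOREM 4.2.** *For the mixture* (1.1)–(1.2) *and the sample described in* §1, *suppose that every $\alpha_i^*$ is positive and that $I(\Phi^*)$ is positive definite. Let $\|\cdot\|$ and $\rho$ be given by* (3.8), *and let $\rho<\lambda<1$. There is a nonrandom closed ball $B\subset\Omega$ about $\Phi^*$ such that, with probability* 1, *the following hold for all sufficiently large $N$:*

(i) *$G_N$ maps $B$ into itself, with Lipschitz constant at most $\lambda$.*

(ii) *The likelihood equations have exactly one solution $\Phi^N$ in $B$.*

(iii) *Every* EM *sequence with $\Phi^{(0)}\in B$ is well defined and satisfies* (1.4).

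*Furthermore, $\Phi^N\to\Phi^*$ with probability* 1.

*Proof.* Write $\lambda=c^2\kappa$ with $c>1$ and $\kappa>\rho$. Consider the balls

$$B=\{\Phi:\|\Phi-\Phi^*\|\le r/c\},\qquad D_r=\{h:|h|\le r\},$$

each carrying the norm that defines it. Fix $r>0$ so small that:

(a) $B\subset\Omega$, and on $B$ the identity (3.5) holds and $\eta'$ is nonsingular;

(b) $\eta$ is $c$-Lipschitz on $B$, and $M^{-1}$ is defined and $c$-Lipschitz on $D_r$;

(c) $EW_r$ is finite and its eigenvalues are less than $\kappa$.

Conditions (a) and (b) hold for small $r$ by continuity of derivatives, since $\eta'(\Phi^*)=J$ and $(M^{-1})'(0)=J^{-1}$ are isometries between the two norms. Condition (c) holds for small $r$ by Lemma 4.1.

Apply the strong law of large numbers to the two fixed functions $S$ and $W_r$. With probability 1,

$$F_N(0)=\frac1N\sum_{k=1}^NS(x_k)\to0,\qquad \frac1N\sum_{k=1}^NW_r(x_k)\to EW_r.$$

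On this event, for all large $N$,

$$|F_N(0)|\le(1-\lambda)\,r/c^2,\qquad \frac1N\sum_{k=1}^NW_r(x_k)\preceq\kappa I_d.$$

By (4.1), $0\preceq F_N'(h)\preceq\kappa I_d$ throughout $D_r$. Thus $F_N$ is $\kappa$-Lipschitz on $D_r$, and there $|F_N(h)|\le\kappa r+(1-\lambda)r/c^2=r/c^2$. The factors of $G_N$ therefore act as follows:

$$B\ \xrightarrow{\ \eta\ }\ D_r\ \xrightarrow{\ F_N\ }\ D_{r/c^2}\ \xrightarrow{\ M^{-1}\ }\ B.$$

Their Lipschitz constants are at most $c$, $\kappa$ and $c$. This proves (i).

By the contraction mapping theorem, $G_N$ has exactly one fixed point $\Phi^N$ in $B$. By (3.3), (3.5) and (a), the fixed points in $B$ are precisely the solutions of the likelihood equations in $B$. This proves (ii), and (iii) follows from (i). Finally,

$$\|\Phi^N-\Phi^*\|\le\|G_N(\Phi^N)-G_N(\Phi^*)\|+\|G_N(\Phi^*)-\Phi^*\|\le\lambda\|\Phi^N-\Phi^*\|+c\,|F_N(0)|,$$

so $\|\Phi^N-\Phi^*\|\le c\,|F_N(0)|/(1-\lambda)\to0$. ∎

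We check that this gives all of [12, Thm. 5.2]. With probability 1, any strongly consistent sequence of solutions eventually lies in $B$, and so eventually equals $\Phi^N$. Thus $\Phi^N$ is the unique strongly consistent solution. It is also eventually interior to $B$, so (iii) covers every starting point sufficiently near it.

The norm is the one used in [12]. Let $v$ have increments $u_i$ in $\alpha_i$ and $\psi_i$ in $\phi_i$, and let $\sigma_i$ be the covariance of $t_i$ under $p_i(x\mid\phi_i^*)$. The labeled score in the direction $v$ is $u_i/\alpha_i^*+\psi_i^T\sigma_i^{-1}(t_i-\phi_i^*)$, so

$$\|v\|^2=\sum_{i=1}^m\left(\frac{u_i^2}{\alpha_i^*}+\alpha_i^*\,\psi_i^T\sigma_i^{-1}\psi_i\right).$$

This formula also defines a norm when $\alpha_m$ is kept as a coordinate.

*Remark.* The same estimate shows that, with probability 1, $\Phi^N$ locally maximizes $L$ for large $N$. By (3.4), $L/N$ differs by a constant from $H_N\circ\eta$, where $H_N=N^{-1}\sum_kK_{x_k}-A$. At $\eta(\Phi^N)$ the gradient of $H_N$ vanishes. Its Hessian there is at most $\kappa I_d-\nabla^2A(\eta(\Phi^N))$, which tends to the negative definite matrix $(\kappa-1)I_d$.

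We close with an example showing why the posterior weights must be retained in the bound $W_r$.

*Example* 4.1. Mix the exponential density $\beta_1e^{-\beta_1x}$ on $(0,\infty)$ with the Pareto density $\beta_2x^{-\beta_2-1}$ on $(1,\infty)$, in positive proportions. Here $t_1(x)=x$ and $t_2(x)=\log x$. The functions $p_1-p_2$, $(t_1-\phi_1)p_1$ and $(t_2-\phi_2)p_2$ are linearly independent, as one sees by first restricting to $(0,1)$. Hence $I(\Phi^*)$ is positive definite and Theorem 4.2 applies.

If $\beta_2^*\le1$, however, $t_1$ has infinite mean under the mixture. Bounding the posterior weights by 1 then gives no integrable bound on the derivatives of the E-step. Lemma 4.1 needs only the moments of each $t_i$ under its own component, and these are supplied by the openness of the natural parameter set.
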